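# One Jensen Inequality Concentrates Data Poisoning Attacks on Two Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A *data poisoning* attack changes a learned model by adding points to its training set. Koh, Steinhardt, and Liang showed that if the feasible points of each class form a convex set, then any attack on a binary support vector machine (SVM) or logistic regression model can be concentrated on one weighted point per class without increasing its size. Their theorem also covers a general family of smooth margin losses $c$. In this paper, we give a short proof of the whole theorem. We replace the poisoned points of each class by a weighted mean, and we bound the number of copies needed by applying Jensen's inequality once, to $1/c'$. The same calculation handles the hinge loss and the smooth losses. We also show that, apart from a degenerate case, convexity of $1/c'$ is necessary for the conclusion.

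## 1 Introduction

A classifier trained on data from untrusted sources can be steered by whoever supplies some of that data (Biggio et al., 2012; Mei and Zhu, 2015). A defender can limit the damage by discarding training points that lie outside a feasible set (Steinhardt et al., 2017). The attacker must then decide where in this set to place each poisoned point, a search that appears to grow with the size of the attack.

The main theorem of Koh et al. (2022) shows that, for common linear classifiers, the attacker needs to choose only two locations and their weights. The original proof reduces this claim to a bound on the Carathéodory number of a set of scaled gradients. It obtains the bound by writing that set as a union of two convex sets. Convexity is checked by a subgradient calculation for the hinge loss, and separately for smooth losses, by combining Jensen's inequality for $\log c'$ with the non-negativity of a Kullback–Leibler (KL) divergence.

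In this paper, we prove the theorem directly, using two ideas:

1. We **merge each class in one step**, averaging its poisoned points in proportion to the slope of the loss at each point. Koh et al. use this average for pairs of points inside their smooth-loss argument. Applied to a whole class, it is already the required attack point.

2. We **work with the reciprocal slope** $1/c'$. This function is convex for every loss in the theorem, including the hinge loss. When we apply Jensen's inequality to it, the slopes cancel against their reciprocals, and what remains is the number of poisoned points.

The second idea is the new one. Together, the two remove the gradient sets, the Carathéodory numbers, the KL divergence, and the separate argument for SVMs.

Sections 2 and 3 contain the complete proof. Section 4, which the proof does not use, shows that our condition on the loss is sharp and explains how the training objective has to be normalized.

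## 2 Problem Setting

### 2.1 General setting

We consider features $x\in\mathbb R^d$, labels $y\in\{-1,+1\}$, parameters $\theta\in\mathbb R^d$, and a margin loss
$$\ell(\theta;x,y)=c(-y\theta^\top x),$$
where $c:\mathbb R\to\mathbb R$ is convex and non-decreasing. An SVM uses the hinge loss $c(s)=\max(0,1+s)$, and logistic regression uses $c(s)=\log(1+e^s)$.

**Attacker.** We fix a feasible set $\mathcal F$ and write $\mathcal F_y=\{x:(x,y)\in\mathcal F\}$. An *attack* is a finite list of points $(x_i,y_i)\in\mathcal F$ with weights $w_i\ge0$. A weight is a possibly fractional number of copies, and the *size* of the attack is $\sum_i w_i$. An ordinary set of $m$ poisoned points has all weights equal to $1$ and has size $m$.

**Defender.** Given clean data $\mathcal D_{\rm c}$ and an attack, the defender discards everything outside $\mathcal F$ and minimizes
$$
R(\theta)+\sum_i w_i\,\ell(\theta;x_i,y_i),
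\qquad\text{where}\quad
R(\theta)=\frac\lambda2\|\theta\|_2^2+\sum_{(x,y)\in\mathcal D_{\rm c}\cap\mathcal F}\ell(\theta;x,y).
\tag{1}
$$
The attack *attains* $\hat\theta$ if $\hat\theta$ minimizes (1). We take $\lambda>0$, so the minimizer is unique.

Objective (1) is the one for which Koh et al. (2022, Appendix A) prove their theorem. Dividing all of (1) by the size of the training set gives an average regularized loss with the same minimizer. We discuss averaging only the loss terms in Section 4.2.

### 2.2 Optimality conditions

Throughout, $c'$ denotes the **right derivative** of $c$. Since $c$ is convex and non-decreasing, $c'$ is non-decreasing and the subdifferential satisfies
$$c'(s)\in\partial c(s)\subseteq[0,c'(s)].$$
In particular, $I=\{s:c'(s)>0\}$ is an interval.

For finite convex functions $f,g$ and a linear map $M$, we have $\partial(f+g)=\partial f+\partial g$ and $\partial(f\circ M)(\theta)=M^\top\partial f(M\theta)$ (Rockafellar, 1970, Theorems 23.8 and 23.9). A point minimizes a convex function exactly when $0$ is a subgradient there. This gives the usual Karush–Kuhn–Tucker (KKT) condition. Writing $s_i=-y_i\hat\theta^\top x_i$, an attack attains $\hat\theta$ if and only if
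$$
\sum_i w_i\,a_i\,y_i\,x_i\in\partial R(\hat\theta)
\qquad\text{for some slopes } a_i\in\partial c(s_i).
\tag{2}
$$

## 3 Concentrated Attacks

**Theorem 1 (One point per class; Koh et al., 2022).** *Suppose that $\mathcal F_{-1}$ and $\mathcal F_{+1}$ are convex. Let $c$ be the hinge loss, the logistic loss, or any convex, non-decreasing, twice-differentiable function for which $c''/c'$ is non-increasing on $I$. If $m$ poisoned points in $\mathcal F$ attain $\hat\theta$, then so does an attack of size at most $m$ that has at most one distinct point in each class.*

**Remark.** Beyond the assumptions of Section 2, the proof uses only the following property of the loss:
$$1/c'\ \text{ is convex on } I. \tag{$*$}$$

**Proof.** Each of the listed losses satisfies $(*)$. For the hinge loss, $1/c'=1$ on $I=[-1,\infty)$. For the logistic loss, $1/c'(s)=1+e^{-s}$. In the general case, $-\log c'$ has the non-decreasing derivative $-c''/c'$, so it is convex, and hence so is its exponential $1/c'$.

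Take slopes $a_i$ satisfying (2) for the given attack, in which every $w_i=1$. Points with $a_i=0$ contribute nothing to (2), so we delete them. Each remaining point has $0<a_i\le c'(s_i)$, and therefore $s_i\in I$.

For each label $y$ that still occurs, let $S$ index the remaining points with that label, and set
$$
A=\sum_{i\in S}a_i,\qquad
\bar x=\sum_{i\in S}\frac{a_i}{A}\,x_i,\qquad
\bar s=-y\hat\theta^\top\bar x=\sum_{i\in S}\frac{a_i}{A}\,s_i .
$$
By convexity, $\bar x\in\mathcal F_y$ and $\bar s\in I$. Replace the points in $S$ by the single point $(\bar x,y)$, with weight $w=A/c'(\bar s)$ and slope $c'(\bar s)\in\partial c(\bar s)$. Since
$$w\,c'(\bar s)\,y\,\bar x=\sum_{i\in S}a_i\,y\,x_i,$$
the sum in (2) is unchanged, so the new attack attains $\hat\theta$. Finally, Jensen's inequality for $1/c'$ gives
$$
w=\frac{A}{c'(\bar s)}\;\le\;\sum_{i\in S}\frac{a_i}{c'(s_i)}\;\le\;|S|.
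\tag{3}
$$
Summing over the labels, the new attack has size at most $m$. $\blacksquare$

The argument works for any convex $R:\mathbb R^d\to\mathbb R$. It therefore covers other convex regularizers, as well as $\lambda=0$, although the minimizer need not then be unique.

## 4 Limits of Concentrated Attacks

### 4.1 Other losses

Condition $(*)$ is weaker than the hypotheses of Theorem 1. For example, distance-weighted discrimination (Marron et al., 2007) corresponds to the loss with $c(s)=-1/(4s)$ for $s\le-1/2$ and $c(s)=1+s$ otherwise. The ratio $c''/c'=2/|s|$ is increasing on $s<-1/2$, so the original theorem does not apply. However, $1/c'(s)=\max(1,-2s)^2$ is convex, so our proof does.

We cannot weaken $(*)$ further, except in one degenerate case. If $c'$ vanishes on $(-\infty,0)$, then $\theta=0$ minimizes every term of (1), and no attack has any effect.

**Proposition 2 (Convexity of $1/c'$ is necessary).** *Let $c$ be convex and non-decreasing, with $c'(s)>0$ for some $s<0$. If $(*)$ fails, then the conclusion of Theorem 1 fails for some instance in $\mathbb R^3$ with convex $\mathcal F_{-1}$ and $\mathcal F_{+1}$.*

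The proof is in Appendix A. In outline, we build an instance in which the weighted mean $\bar x$ is the only possible replacement for the poisoned points. A violation of Jensen's inequality then forces the attack to grow.

### 4.2 Other normalizations

In the main text of Koh et al. (2022, Equation (2)), the defender minimizes
$$
\frac\mu2\|\theta\|_2^2+\frac1{N+W}\Big(\sum_{(x,y)\in\mathcal D_{\rm c}\cap\mathcal F}\ell(\theta;x,y)+\sum_iw_i\,\ell(\theta;x_i,y_i)\Big),
\tag{4}
$$
where $N=|\mathcal D_{\rm c}\cap\mathcal F|$ and $W$ is the size of the attack. This is equivalent to (1) with $\lambda=\mu(N+W)$. If the denominator is held at its original value $N+m$, then Theorem 1 applies as stated.

If the denominator is instead recomputed, a smaller attack also changes the effective regularization. Koh et al. explicitly exclude this dependence in their proof by adopting (1). The exclusion is needed, since the theorem would be false without it.

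**Proposition 3 (The regularization must stay fixed).** *Suppose that the defender minimizes (4) with $\mu>0$ fixed and $W$ recomputed for each attack. Then, for both the hinge and the logistic loss, the conclusion of Theorem 1 fails for some instance in $\mathbb R^3$ with convex $\mathcal F_{-1}$ and $\mathcal F_{+1}$.*

The proof uses the same construction and is also in Appendix A.

## 5 Related Work

**The original proof.** Theorem 1 is due to Koh et al. (2022), and theirs is the only earlier proof of it that we know. We keep three of their ingredients: matching the poisoned points' contribution to the KKT condition, averaging points in proportion to their slopes, and reading the assumption on $c''/c'$ as log-concavity of $c'$. That a positive log-concave function has a convex reciprocal is standard (see Boyd and Vandenberghe, 2004, Section 3.5). Our contribution is to identify $(*)$ as the relevant property, which lets the single line (3) replace their geometric reduction and both of their convexity arguments.

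**Attacks from optimality conditions.** Biggio et al. (2012) and Mei and Zhu (2015) used the learner's KKT conditions to construct poisoning attacks. Liu and Zhu (2016) found the smallest training sets that teach a target model to an SVM or to logistic regression, when the teacher can choose points freely. For logistic regression, Costa et al. (2026) make the KKT condition affine by treating the products $a_ix_i$ as variables. They also note that the two-point theorem does not establish that prescribed integer class counts can be preserved.

**Attainable models and optimal attacks.** Lu et al. (2023) give thresholds on the amount of poisoned data needed to reach a target parameter. This complements Theorem 1, which starts from a parameter already known to be attainable. Suya et al. (2023) show that two-point attacks are optimal for the hinge loss in a one-dimensional Gaussian mixture model.

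## 6 Discussion

Our proof gives a concrete reason why attacks can be concentrated. A point with $-y\hat\theta^\top x=s$ needs $1/c'(s)$ copies to supply one unit of slope to the KKT condition. When this cost is convex in $s$, spreading out the poisoned points of a class cannot save any budget. We close with two questions that the argument leaves unanswered.

**What if copies must be whole?** Like the original theorem, our result allows fractional weights, and rounding them can change the learned parameters. It would be useful to know how many distinct points are needed to attain $\hat\theta$ exactly with integer weights.

**What replaces $1/c'$ for multi-class losses?** With the softmax loss, the slope at a point is a vector, and points with the same label need not have proportional slopes. A single weighted mean then need not preserve the KKT condition, so a different way of merging points is required.

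## Appendix A. When are two points not enough?

We construct one family of instances, determine which two-point attacks can succeed on it, and then deduce Propositions 2 and 3. We use two standard facts about a convex function on $\mathbb R$: its right derivative is right-continuous, and it is differentiable outside a countable set (Rockafellar, 1970, Theorems 24.1 and 25.3).

**The instances.** In both propositions, $c'$ is positive somewhere on $(-\infty,0)$. We can therefore fix $s_0<0$ at which $c$ is differentiable and $a_0=c'(s_0)>0$.

Take reals $s_1,s_2$ and positive integers $m_1,m_2$. Put $a_j=c'(s_j)$ for $j=1,2$, assume that $a_1$ and $a_2$ are not both zero, and let
$$A=m_1a_1+m_2a_2,\qquad \bar s=\frac{m_1a_1s_1+m_2a_2s_2}{A}.$$
Choose a positive integer $N$ large enough that $\lambda=-Na_0s_0-A\bar s$ is positive. Define $\hat\theta=(1,0,0)$ and
$$
z_0=\Big(-s_0,\,-\frac{m_1a_1}{Na_0},\,-\frac{m_2a_2}{Na_0}\Big),\qquad
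z_1=(-s_1,1,0),\qquad
z_2=(-s_2,0,1).
$$
Then
$$Na_0z_0+m_1a_1z_1+m_2a_2z_2=\lambda\hat\theta. \tag{5}$$
The span of $z_0,z_1,z_2$ contains the independent vectors $\hat\theta,z_1,z_2$, so $z_0,z_1,z_2$ form a basis of $\mathbb R^3$.

Let $\mathcal F_{-1}=\{-z_0\}$, let $\mathcal F_{+1}$ be the segment from $z_1$ to $z_2$, and let the clean data be $N$ copies of $(-z_0,-1)$. Then $\partial R(\hat\theta)=\{\lambda\hat\theta-Na_0z_0\}$. By (2) and (5), the attack with $m_1$ copies of $(z_1,+1)$ and $m_2$ copies of $(z_2,+1)$ attains $\hat\theta$.

**Lemma 4.** *In this instance, replace $\lambda$ by $\rho\lambda$, where $0<\rho\le1$. Suppose that $\hat\theta$ is attained by an attack with weight $w_-\ge0$ on one negative point and weight $w_+\ge0$ on one positive point. Then $\rho=1$, $w_-=0$, and $w_+a=A$ for some $a\in\partial c(\bar s)$.*

**Proof.** Write the positive point as $pz_1+(1-p)z_2$ with $p\in[0,1]$. By (2), there is some $a\in\partial c(ps_1+(1-p)s_2)$ with
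$$(N+w_-)a_0z_0+w_+a\,\big(pz_1+(1-p)z_2\big)=\rho\lambda\hat\theta.$$
We compare coefficients with $\rho$ times (5). The coefficient of $z_0$ gives $N+w_-=\rho N$, which forces $\rho=1$ and $w_-=0$. The other two give $w_+ap=m_1a_1$ and $w_+a(1-p)=m_2a_2$. Hence $w_+a=A$ and $ps_1+(1-p)s_2=\bar s$. $\blacksquare$

**Proof of Proposition 2.** Since $(*)$ fails, there are $s_1<s_2$ in $I$ and $p\in(0,1)$ with
$$\frac1{c'(ps_1+(1-p)s_2)}>\frac p{a_1}+\frac{1-p}{a_2}.$$
By right-continuity of $c'$, this inequality survives any sufficiently small decrease in $p$. The numbers $m_1a_1/(m_1a_1+m_2a_2)$, for positive integers $m_1,m_2$, are dense in $(0,1)$, so we may assume that $p$ is one of them.

In the resulting instance, $m_1+m_2$ poisoned points attain $\hat\theta$. By Lemma 4 with $\rho=1$, any attack that attains $\hat\theta$ with at most one point per class has
$$w_+\ge\frac A{c'(\bar s)}>A\Big(\frac p{a_1}+\frac{1-p}{a_2}\Big)=m_1+m_2.\qquad\blacksquare$$

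**Proof of Proposition 3.** Take $s_1=0$, $s_2=-2$, $m_1=m_2=1$, and $\mu=\lambda/(N+2)$. For an attack of size $W$, objective (4) is equivalent to (1) with regularization $\rho\lambda$, where $\rho=(N+W)/(N+2)$. In particular, the two positive points $z_1,z_2$ attain $\hat\theta$.

Suppose that an attack of size $W\le2$, with at most one point per class, also attains $\hat\theta$. Lemma 4 gives $\rho=1$ and $w_-=0$, so $w_+=W=2$ and $A/2\in\partial c(\bar s)$.

For the hinge loss, $A=1$, $\bar s=0$, and $\partial c(0)=\{1\}$, a contradiction. For the logistic loss, we obtain $A/c'(\bar s)=2$. But $1/c'(s)=1+e^{-s}$ is strictly convex and $s_1\ne s_2$, so Jensen's inequality gives $A/c'(\bar s)<2$, again a contradiction. $\blacksquare$
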